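# Queueing Matching Bandits with Adversarial Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In the queueing matching bandit of Kim and Oh, a scheduler offers $N$ queues to $K$ servers, and each server chooses from its menu by an unknown multinomial logit (MNL) rule. The known stability guarantee requires utilities that are fixed, bounded and linear in given features. We remove all three requirements. An adaptive adversary may rewrite every preference in every round, provided that one unknown partition of the queues keeps slack $\epsilon$. Our scheduler keeps the expected backlog at $\tilde O(N^2K\min\{N,K\}/\epsilon)$ at all times, and at $\tilde O(\min\{N,K\}/\epsilon)$ on long-run average. In contrast, if the slack holds only on average, every scheduler can be forced to a backlog of $2^N/(\mathrm{poly}(N)\,\epsilon)$ with just two servers. When queues may be withheld, our method attains the whole capacity region, and it attains a $1-1/e$ fraction of that region in polynomial time. We also show that polynomial time and polynomial backlog force a constant loss of capacity unless $\mathrm{NP}=\mathrm{RP}$.

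## 1 Introduction

On ride-hailing and online labor platforms, the servers are people who choose among the jobs shown to them. Kim and Oh [1] modeled this as a queueing matching bandit. Each waiting queue is offered to one server, each server accepts at most one job, and the scheduler must keep the queues short while it learns what the servers like. They assume that server $k$ has utility $x_n^\top\theta_k$ for queue $n$ forever, and they solve an NP-hard assignment problem in every round.

A driver's preferences, however, depend on location, fatigue and competing offers, and the platform sees little of this. The usual way to handle unmodeled change is to run an adversarial bandit algorithm inside a Lyapunov drift argument [5]. For MNL servers this approach meets a known obstacle. An adversary can force a regret minimizer to treat the $\binom NL$ menus of size $L$ as unrelated arms [10].

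We show that stability can be achieved without minimizing regret. The reason lies in two facts, one about MNL choice and one about queues.

1. The odds that a server accepts queue $n$ rather than idling do not depend on the rest of the menu.
2. However attractive a competing queue becomes, it cannot use more service than it has jobs.

By the second fact, a server whose backlog is growing must be idling in a predictable fraction of the rounds. By the first, each idle round entitles every waiting queue to a predictable amount of service. Growth can therefore be blamed on a single number, either one preference weight or one arrival rate. That one number refutes an inverse-polynomial fraction of all remaining schedules.

**Summary of Our Contributions**

- We keep the scheduling rules and the slackness condition of [1], and allow unbounded, featureless, adversarial preferences. The backlog is polynomial in $N,K$ and nearly linear in $1/\epsilon$ at every time (Theorem 1). If $\epsilon$ is known, the good partition may also change infinitely often (Theorem 2).
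- If queues may be withheld, the method is throughput optimal (Theorem 3).
- We give polynomial-time schedulers that attain a constant fraction of capacity (Theorem 4). This addresses the approximation question raised in [1, Appendix A.1].
- We prove two limits on these results. Slack on average forces exponential backlog (Theorem 5), and efficient schedulers must lose a constant fraction of capacity (Theorem 6).

## 2 Related Work

**Bandits for Queues.** For fixed service rates that do not depend on a menu, Freund, Lykouris and Weng [3] obtained a transient backlog of $\tilde O(1/\epsilon)$, with an $\Omega(K/\epsilon)$ lower bound. Yang, Srikant and Ying [4] allow smoothly varying rates. Huang, Golubchik and Huang [5] treat one server against an oblivious adversary, and need slack only on average over time windows. Theorem 5 shows that such an averaged condition is too weak once servers choose. Lee and Kim [6] treat one queue with adversarial channels. Contextual queueing bandits [7, 8] assume a fixed parametric model. To our knowledge, no earlier backlog guarantee covers adversarially varying server choice.

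**Matching Bandits.** The closest work is [1], which we compare with after Theorem 1. Its polynomial-time variant assumes an approximation oracle. A later paper by the same authors [2] studies revenue under fixed preferences and reduces the number of calls to an exact, NP-hard oracle. Theorem 4 uses no oracle.

**MNL Bandits.** Comparing acceptances with rejections to isolate one weight is the idea behind the estimator of Agrawal et al. [9]. Chen, Han and Wang [10] proved an $\Omega_L(\sqrt{N^LT})$ regret bound for adversarial weights. Our Theorem 5 uses an explicit version of their hidden-menu construction. We also use CUSUM tests [11], the halving principle [12], and standard assignment roundings [13, 14].

## 3 Problem Statement

There are $N$ queues and $K$ servers. Menus have size at most $L$, and $N\le KL$. An *assignment* is a tuple of disjoint menus $S_1,\dots,S_K\subseteq[N]$. A *partition* is an assignment that covers $[N]$. We write $m=\min\{N,K\}$, $x(S)=\sum_{n\in S}x_n$, and $\|\cdot\|$ for the $\ell_1$ norm.

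The queues start empty. In round $t$ the scheduler offers an assignment whose union is exactly the set of nonempty queues. An adversary, who sees the history and the offer, picks weights $v_{n,k}(t)\in[0,\infty)$. Let $\mathcal F_t$ contain everything up to this point. Given $\mathcal F_t$, server $k$ accepts queue $n$ from its menu $S$ with probability
$$\mu(n\mid S,v_k(t))=\frac{v_{n,k}(t)}{1+\sum_{n'\in S}v_{n',k}(t)},$$
and idles with the remaining probability.

Let $D_n(t)$ indicate that $n$ is accepted, and let $I_k(t)$ indicate that $k$ idles. Arrivals $A_n(t)\in\{0,1\}$ satisfy $\mathbb P(A_n(t)=1\mid\mathcal F_t)\le\lambda_n$, and
$$Q_n(t+1)=Q_n(t)+A_n(t)-D_n(t).$$
The scheduler observes only arrivals and acceptances. We assume no independence across queues or servers.

**Objective Function.** We bound $\sup_t\mathbb E\|Q(t)\|$ and the time average $\mathcal Q(T)=\frac1T\sum_{t\le T}\mathbb E\|Q(t)\|$.

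**Assumption 1.** There are $\epsilon\in(0,1)$ and a partition $S^*$ such that $\lambda_n+\epsilon\le\mu(n\mid S_k^*,v_k(t))$ for all $t$, all $k$ and all $n\in S_k^*$.

For $v_{n,k}(t)=\exp(x_n^\top\theta_k)$, this is the slackness condition of [1]. We need only a consequence of it.

Let $\beta\ge0$ be an unknown matrix of *floors*, so that $v_{n,k}(t)\ge\beta_{n,k}$ always. An assignment $S$ *carries* $x\ge0$ under $\beta$ if $x$ vanishes on unassigned queues and
$$x(S_k)<1,\qquad x_n\le\beta_{n,k}\,(1-x(S_k))\quad\text{for all }k\text{ and }n\in S_k.\tag{1}$$

Under Assumption 1, put $x=\lambda+\epsilon\mathbf 1$. On the menu $S_k^*$, queue $n$ is accepted with probability at least $x_n$. The server idles with positive probability at most $1-x(S_k^*)$. The ratio of these probabilities is $v_{n,k}(t)$, so $S^*$ carries $x$ under suitable floors.

Condition (1) is much weaker than Assumption 1. In any round, it lets the adversary push a queue's service rate arbitrarily close to zero by raising the weight of a competitor on its menu.

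Throughout, $\Lambda=\ln(2NK/\epsilon)$, and $O(\cdot)$ hides absolute constants.

## 4 Preliminary Study: Testing a Single Plan

Fix a resolution $\eta=2^{-j}$ with $j\ge1$. Let $\ell=C_0\ln(2NK/\eta)$, where $C_0\ge1$ is a large absolute constant.

A *plan* is a partition together with target rates $r_n\in\{2\eta,3\eta,\dots\}$ such that $p_k:=1-r(S_k)\ge2\eta$ for every $k$. For each $n\in S_k$, the plan makes two *claims* about each round:
$$v_{n,k}(t)\ge c_{n,k}:=\frac{r_n+\eta}{p_k-\eta},\qquad \mathbb P(A_n(t)=1\mid\mathcal F_t)\le r_n-2\eta.\tag{2}$$

An *episode* of the plan offers each nonempty queue to its planned server. It tests the two claims with statistics that start at zero:
$$\begin{aligned}X_n(t+1)&=\Big(X_n(t)+\big(\tfrac{r_n}{p_k}I_k(t)-D_n(t)\big)\mathbf 1\{n\text{ is offered}\}\Big)^+,\\ Z_n(t+1)&=\big(Z_n(t)+A_n(t)-(r_n-\eta)\big)^+.\end{aligned}\tag{3}$$
A test raises an *alarm* when its statistic exceeds $h_n=\ell r_n/\eta$. The first alarm ends the episode, with ties broken arbitrarily. An alarm is *false* if its claim held in every round of the episode.

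**Lemma 1.** Given the history before an episode, each test raises a false alarm within $T$ rounds with probability at most $Te^{-\ell}$.

**Proposition 1.** Suppose that an episode starts at time $s$. On every sample path, at every time $t\ge s$ up to and including the time just after its last round,
$$\|Q(t)\|\le\big(\|Q(s)\|-\eta(t-s)\big)^++4\ell m/\eta.\tag{4}$$

Both proofs are in Appendix A.2.

Proposition 1 holds even when the plan's claims are wrong. Trying any plan adds only $\tilde O(m/\eta)$ jobs, and any plan that survives its tests drains the backlog it inherited.

## 5 Algorithms and Analyses

### 5.1 Elimination-based Algorithm

Give each plan $P$ a vector of $N(K+1)$ coordinates. The coordinate $c_{n,k}(P)$ is defined by (2) if $n\in S_k$, and is $0$ otherwise. The coordinate $c_n(P)$ equals $-r_n$. In each coordinate, a larger value is a stronger claim.

Call $P$ *central* in a set $\mathcal V$ of plans if, for every coordinate $i$, at least $|\mathcal V|/(N(K+1))$ plans $P'\in\mathcal V$ satisfy $c_i(P')\ge c_i(P)$.

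**Lemma 2.** Every nonempty finite set of plans contains a central plan.

*Proof.* Among the plans that fail the condition at coordinate $i$, take one with the smallest $c_i$. Its failure shows that there are fewer than $|\mathcal V|/(N(K+1))$ such plans. Summing over $i$, fewer than $|\mathcal V|$ plans fail. ∎

At level $j$, with $\eta=2^{-j}$, set
$$M_j=2N^2K\ln(2NK/\eta),\quad H_j=4\ell m/\eta,\quad B_j=M_jH_j,\quad T_j=\lceil4B_{j+1}^2/\eta\rceil.$$

> **Algorithm 1 (`ELIM-QMB`).** Start with $j=1$ and repeat the following *phase*.
>
> 1. Let $\mathcal V$ be the set of all plans at resolution $2^{-j}$.
> 2. While $\mathcal V\ne\emptyset$ and the phase has lasted fewer than $T_j$ rounds:
>    - Run an episode of a central plan $P\in\mathcal V$, stopping no later than round $T_j$ of the phase.
>    - After an alarm on coordinate $i$, delete every $P'$ with $c_i(P')\ge c_i(P)$.
> 3. If the phase lasted $T_j$ rounds, set $j\leftarrow\max\{j-1,1\}$. Otherwise set $j\leftarrow j+1$.

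The algorithm knows only $N$, $K$ and $L$.

#### 5.1.1 Stability Analysis of `ELIM-QMB`

**Theorem 1.** Suppose that some partition carries $\lambda+\epsilon\mathbf 1$ under $\beta$, as is the case under Assumption 1. Then Algorithm 1 satisfies
$$\sup_t\mathbb E\|Q(t)\|=O\!\left(\frac{N^2Km\Lambda^2}{\epsilon}\right),\qquad \mathcal Q(T)=O\!\left(\frac{m\Lambda}{\epsilon}+\frac{N^4K^2m^2\Lambda^4}{\epsilon^3T}\right).$$

For fixed preferences with $d$ features and curvature parameter $\kappa$, the bound stated in [1] is
$$\mathcal Q(T)=O\!\left(\frac m\epsilon+\frac{d^2N^2K^2\,\mathrm{polylog}(T)}{\kappa^4\epsilon^6T}\right).$$
Theorem 1 has the same limit up to one logarithm. It removes $d$ and $\kappa$, halves the exponent of $1/\epsilon$ in the transient term, and bounds the backlog at each time. Its transient term has an extra factor $N^2m^2$.

Up to logarithms, the dependence on $\epsilon$ of the peak and of the limit is optimal. With $N=K$, unit weights and arrival rates $1/2-\epsilon$, even an informed scheduler has long-run backlog $\Omega(m/\epsilon)$ as $\epsilon\to0$.

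*Proof sketch.* There are at most $(K/\eta)^N$ plans. Each alarm deletes at least a $1/(N(K+1))$ fraction of those that remain, so a phase has at most $M_j$ episodes. By Proposition 1, it adds at most $B_j$ jobs. Once $\eta\le\epsilon/16$, some plan makes only true claims, and only a false alarm can delete it. The level therefore rarely rises further. The full proof is in Appendices A.3 and A.4. ∎

The good partition and the arrival bounds may also change.

**Theorem 2.** Suppose that $\epsilon$ is known. There are a policy and a number $W=O(N^2Km\Lambda^2/\epsilon^2)$ with the following property. Let time be divided into unknown segments of at least $W$ rounds. Suppose that each segment satisfies the hypothesis of Theorem 1 with its own $\lambda$, $\beta$ and partition. Then $\sup_t\mathbb E\|Q(t)\|=O(N^2Km\Lambda^2/\epsilon)$.

The proof is in Appendix A.5.

#### 5.1.2 Throughput Analysis of `ELIM-QMB`

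Some arrival rates can be served only by alternating between assignments. To reach them, we allow *withholding*: a nonempty queue may be left off every menu.

Let $\mu_\beta(S)\in[0,1]^N$ be the vector of service rates of assignment $S$ under weights $\beta$. Let $\mathcal C(\beta)$ be the set of nonnegative vectors dominated by a convex combination of these vectors.

**Theorem 3.** With withholding, there is a policy that knows only $N,K,L$ and satisfies
$$\sup_t\mathbb E\|Q(t)\|=O(N^4Km\Lambda^2/\epsilon)\quad\text{whenever }\lambda+\epsilon\mathbf 1\in\mathcal C(\beta).$$
Conversely, if $\lambda\in[0,1]^N\setminus\mathcal C(\beta)$, an adversary that respects the floors makes the expected backlog of every policy grow linearly.

Thus neither ignorance of the floors nor adversarial variation above them costs any capacity. The proof is in Appendix A.6.

### 5.2 Linear Programming-based Algorithm

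Algorithm 1 stores exponentially many plans. The next algorithm stores one optimistic bound for each weight and each arrival rate.

> **Algorithm 2 (`LP-QMB`).** Use the phases and levels of Algorithm 1, with $M_j,H_j$ as in Appendix A.7. Begin each phase with $U_{n,k}=1/\eta$ and $a_n=0$, and repeat:
>
> 1. Use the planner of Appendix A.7 to find a plan whose claims would be true for weights $U$ and arrival rates $a$. If the planner gives up, end the phase.
> 2. Run an episode of that plan.
> 3. After a service alarm at $(n,k)$, multiply $U_{n,k}$ by $1-\eta$. After an arrival alarm at $n$, add $\eta$ to $a_n$.

#### 5.2.1 Stability Analysis of `LP-QMB`

**Theorem 4.** In each of the following cases, Algorithm 2 uses expected time $\mathrm{poly}(N,K,1/\epsilon)$ per round.

- **(a)** Without withholding, if some partition carries $3\lambda+\epsilon\mathbf 1$ under $\beta$, then $\sup_t\mathbb E\|Q(t)\|=O(NKm\Lambda^2/\epsilon^2)$.
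- **(b)** With withholding, if $\lambda+\epsilon\mathbf 1\in(1-1/e)\,\mathcal C(\beta)$, then $\sup_t\mathbb E\|Q(t)\|=O(N^2Km\Lambda^2/\epsilon^2)$.

The proof is in Appendix A.7.

## 6 Lower Bounds

Both lower bounds allow withholding and let the policy know $\lambda$. The first shows that Assumption 1 cannot be replaced by its average.

**Theorem 5.** Let $K,L\ge2$, $N=KL$ and $0<\epsilon\le8^{-L}/(2N(2L+1))$. For every policy, there is an instance with the following properties. The weight matrices are i.i.d. over time with entries in $[1,2]$. Some partition satisfies $\lambda_n+\epsilon=\mathbb E\,\mu(n\mid S_k^*,v_k(t))$ for all $k$ and $n\in S_k^*$. Nevertheless,
$$\sup_t\mathbb E\|Q(t)\|\ge\frac{1}{2000\,NL\,\epsilon}\binom NL.$$

For $K=2$, the bound is $2^N/(\mathrm{poly}(N)\,\epsilon)$. A drift argument that uses slack only through the expected service of the good partition would also apply to these instances. Such an argument therefore cannot give Theorem 1.

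**Theorem 6.** There are constants $c,\epsilon>0$ for which the following holds unless $\mathrm{NP}=\mathrm{RP}$. Consider the instances with $L=3$ and fixed, known weights in which $(1+c)\lambda$ satisfies Assumption 1. No policy with expected time $\mathrm{poly}(N,K,t)$ in round $t$ has $\sup_t\mathbb E\|Q(t)\|\le\mathrm{poly}(N,K)$ on all of them.

The proofs are in Appendices A.8 and A.9.

## 7 Conclusion

Queues served by MNL servers can be kept short without features and without stationary preferences. Conservation of jobs turns every sustained growth in backlog into evidence against one weight or one arrival rate. This yields polynomial backlog throughout the interior of the capacity region, and a constant fraction of that region in polynomial time.

## A Appendix

### A.1 Limitations & Discussion

We do not claim that the powers of $N$ and $K$, the logarithms, or the constants $3$ and $1-1/e$ are optimal. The policies of Theorems 1–3 use exponential computation. The instances of Theorem 6 have weights outside the bounded range assumed in [1]. We prove no bound on the regret defined in [1].

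The upper bounds use the servers' MNL behavior only through the inequality
$$\mathbb P(D_n(t)=1\mid\mathcal F_t)\ge\beta_{n,k}\,\mathbb P(I_k(t)=1\mid\mathcal F_t)\quad\text{when $n$ is offered to $k$}.$$
They hold for any server behavior that satisfies it.

Below, $D[u,t)$ denotes $\sum_{u\le s<t}D(s)$, and similarly for other sequences.

### A.2 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Drop the indices and put $\theta=\eta/r$. We use $e^y-1\le y/(1-y)$ for $0\le y<1$, and $1-e^{-y}\ge y/(1+y)$ for $y\ge0$.

Suppose that the queue is offered and its service claim holds. If the server idles with probability $\mu_0$, it accepts the queue with probability $v\mu_0$. The two events are disjoint, so
$$\mathbb E\big[e^{\theta(rI/p-D)}\mid\mathcal F_t\big]=1+\mu_0\big[e^{\eta/p}-1-v(1-e^{-\theta})\big]\le1+\mu_0\Big[\frac{\eta}{p-\eta}-\frac{v\eta}{r+\eta}\Big]\le1.$$
If the arrival claim holds, then
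$$\ln\mathbb E\big[e^{\theta(A-r+\eta)}\mid\mathcal F_t\big]\le\frac{(r-2\eta)\eta}{r-\eta}-\frac{\eta(r-\eta)}r\le0.$$

An alarm requires the increments in (3) to sum to more than $h=\ell/\theta$ over some interval. Fix the first round of that interval. Stop the sum before the claim first fails, or when the episode ends. The exponential of $\theta$ times the stopped sum is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it exceeds $e^\ell$ with probability at most $e^{-\ell}$. A union bound over the $T$ possible first rounds finishes the proof. ∎

Since $h_n\ge2$ and $r_n/p_k\le h_n/2$, both statistics stay at most $3h_n/2$, including at the alarm. The next lemma is the central step.

**Lemma 3.** Consider one server with a nonempty planned menu $S$, and let $p=1-r(S)$. In rounds $s,\dots,t-1$ it is offered subsets of $S$, and $X_n\le3h_n/2$ on $[s,t]$. Let $\gamma\ge0$. For $n\in S$, let $Y_n$ be a real sequence with $Y_n(s)\ge0$ and
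$$Y_n(u+1)\le Y_n(u)+r_n-\gamma-D_n(u).\tag{5}$$
Suppose that $n$ is offered in round $u$ whenever $Y_n(u)>0$. Then $Y=\sum_{n\in S}Y_n$ satisfies
$$Y(t)\le\big(Y(s)-\gamma(t-s)\big)^++2h(S).$$

*Proof.* In each round the server either idles or accepts one job. Summing (5) gives
$$Y(u+1)-Y(u)+\gamma\le I(u)-p.$$
Let $\tau$ maximize $Y(u)+\gamma u$ over $u\in[s,t]$. Then
$$I[u,\tau)\ge p(\tau-u)\quad\text{for every }u\in[s,\tau].$$

Fix $n\in S$. Let $u\in[s,\tau]$ be the smallest time such that $n$ is offered in every round of $[u,\tau)$. By (3),
$$X_n(\tau)\ge\frac{r_n}pI[u,\tau)-D_n[u,\tau)\ge r_n(\tau-u)-D_n[u,\tau).$$
Together with (5), this gives $Y_n(\tau)\le Y_n(u)-\gamma(\tau-u)+X_n(\tau)$.

If $u>s$, then $n$ was not offered in round $u-1$. Hence $Y_n(u-1)\le0$ and $Y_n(u)\le1\le h_n/2$. Whether $u=s$ or $u>s$, we obtain
$$Y_n(\tau)\le\big(Y_n(s)-\gamma(\tau-s)\big)^++2h_n.$$
Sum over $n$, using
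$$\textstyle\sum_n(y_n-b)^+\le\big(\sum_ny_n-b\big)^+\qquad(y_n,b\ge0).\tag{6}$$
The lemma follows because $Y(t)\le Y(\tau)-\gamma(t-\tau)$. ∎

**Proof of Proposition 1.** Put $Y_n=Q_n-Z_n$. By (3), inequality (5) holds with $\gamma=\eta$. Also $Y_n(s)=Q_n(s)$. If $Y_n>0$, then queue $n$ is nonempty and is offered.

Apply Lemma 3 to each server, sum using (6), and add back $Z_n\le3h_n/2$. Since $\sum_nr_n\le m$, we have $\sum_nh_n\le\ell m/\eta$, which gives (4). ∎

### A.3 From Episodes to Backlog Bounds

All our algorithms share the following argument. Call the sequence of episodes in a phase a *search*. A phase is *completed* if it lasts $T_j$ rounds, and *exhausted* if it runs out of plans earlier.

Suppose that $H_j=F\ell/\eta$, and that $M_j$ equals $F'\ln(2NK/\eta)$ or $F'\ln(2NK/\eta)/\eta$. Here $F,F'\ge1$ do not depend on $j$ and are bounded by fixed polynomials in $N,K$. Define $B_j$ and $T_j$ as before.

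**Proposition 2.** Suppose that the searches have the following properties.

- **(P1)** Each episode satisfies (4) with additive term $H_j$. It runs at most $3N^2$ tests, each obeying Lemma 1.
- **(P2)** A search has at most $M_j$ episodes.
- **(P3)** If $\eta\le\epsilon/16$, a search cannot run out of plans without a false alarm.

Let $j^*$ be the least level with $2^{-j^*}\le\epsilon/16$. Then the level rule of Algorithm 1 gives
$$\sup_t\mathbb E\|Q(t)\|=O(B_{j^*}),\qquad\mathcal Q(T)=O\Big(H_{j^*}+\frac{B_{j^*}^2}{\epsilon T}\Big).$$

*Proof.* The assumed forms give $2B_j\le B_{j+1}\le16B_j$ and $2T_j\le T_{j+1}\le2^9T_j$. By (P3), every phase at level $j^*$ or above lasts at least one round, so the policy is well defined.

*Step 1: one phase.* Let a phase at level $j$ start at time $s$ with backlog $q$. Define a process $R$ that starts at $q$ and falls by $\eta$ per round, stopping at zero. It gains $H_j$ at the start of each episode after the first. By (P1) and (P2), throughout the phase and at its end,
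$$\|Q(t)\|\le R(t)+H_j\le\big(q-\eta(t-s)\big)^++B_j.\tag{7}$$

By induction over phases, $q\le B_{j+1}$. Indeed, a completed phase leaves at most $B_j$ jobs, because $\eta T_j\ge B_{j+1}$. An exhausted phase leaves at most $B_{j+1}+B_j\le B_{j+2}$.

Thus $\|Q(t)\|\le2B_{j+1}$ during the phase. The total input to $R$ is also at most $2B_{j+1}$, so $R\ge\eta$ in at most $2B_{j+1}/\eta$ rounds. Over any initial part of the phase with $b$ rounds,
$$\sum_t\|Q(t)\|\le(H_j+1)\,b+T_j.$$

*Step 2: summing over phases.* Let $j(t)$ be the level in round $t$. We sum the terms $T_j$ over all phases up to the one containing round $T$.

The earlier completed phases contribute at most $T$. Match each exhausted phase at level $i$ to the next completed phase at level $i+1$, if there is one among the earlier phases. These matches are distinct, so the matched phases also contribute at most $T$. At most one exhausted phase is unmatched at each level below $j(T)$, and none at other levels. Together with the current phase, these contribute at most $2T_{j(T)}$. Hence
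$$\sum_{t\le T}\|Q(t)\|\le\sum_{t\le T}H_{j(t)}+3T+2T_{j(T)}.\tag{8}$$

*Step 3: the distribution of the level.* Suppose that $j(t)>j^*$. The most recent exhausted phase had level $i-1$ for some $i\ge j(t)$. It was followed by one phase at each of the levels $i,i-1,\dots,j(t)$. It therefore began within the last $3T_i$ rounds, and by (P3) it contained a false alarm.

Write $\ell_i$ for the value of $\ell$ at level $i$. Apply Lemma 1, with a union bound over the tests and over the starting round of the episode. For $j>j^*$,
$$\mathbb P(j(t)\ge j)\le\sum_{i\ge j}9N^2T_i^2e^{-\ell_{i-1}}\le2^{-10j}.\tag{9}$$
The last inequality holds for large $C_0$, because $T_i\le C_0^2(NK2^i)^{O(1)}$ and $e^{-\ell_{i-1}}=(NK2^i)^{-C_0}$. Enlarging $C_0$ replaces $10$ by any desired constant.

By (9) and the growth bounds, the expectations of $H_{j(t)}$, $B_{j(t)+1}$ and $T_{j(t)}$ are within constant factors of their values at $j^*$. Step 1 and (8) now give the two bounds. ∎

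### A.4 Proof of Theorem 1

Property (P1) follows from Lemma 1 and Proposition 1.

After $b$ alarms, at most $(K/\eta)^Ne^{-b/(N(K+1))}$ plans remain. A search therefore has at most $1+N^2(K+1)\ln(K/\eta)\le M_j$ episodes. This is (P2).

For (P3), let $S^*$ carry $x=\lambda+\epsilon\mathbf 1$, and set $r_n=\eta\lceil\lambda_n/\eta\rceil+2\eta$. Then $\lambda_n\le r_n-2\eta$ and $r_n+\eta\le x_n$. For each nonempty $S_k^*$,
$$p_k-\eta\ge1-x(S_k^*)>0.$$
As $p_k$ is a multiple of $\eta$, we have $p_k\ge2\eta$. So these targets define a plan $P^*$. By (1), $c_{n,k}(P^*)\le\beta_{n,k}$, and all claims of $P^*$ always hold.

Suppose that an alarm on coordinate $i$ of a plan $P$ deletes $P^*$. Then $c_i(P)\le c_i(P^*)$, so the tested claim also always holds, and the alarm is false. This proves (P3), and Proposition 2 gives the theorem. ∎

### A.5 Proof of Theorem 2

Stay at level $j^*$, impose no time limit, and restart the search whenever it runs out of plans. Write $B=B_{j^*}$ and $W=\lceil4B/\eta\rceil$. Iterating (7) gives
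$$\|Q(t)\|\le B+\max_{s\le t}\Big(B\cdot\#\{\text{searches begun in }[s,t]\}-\eta(t-s)\Big)^+.$$

Cut time backwards from $t$ into blocks of $W$ rounds. Let $G_b$ count the episodes that both start and raise a false alarm within block $b$.

A block contains at most one segment boundary. A search that runs out of plans inside a single segment contains a false alarm. Hence at most $G_b+2$ searches begin in block $b$. Since $\eta W\ge4B$,
$$\|Q(t)\|/B\le5+\max_{b\ge1}\sum_{b'\le b}(G_{b'}-2).$$

By Lemma 1 and our choice of $C_0$, the chance of each further false alarm in a block is at most $3N^2W^2e^{-\ell}\le1/8$. Given the history before the block, we thus have $\mathbb P(G_b\ge g)\le8^{-g}$ and $\mathbb E\,2^{G_b}\le4/3$. It follows that $\mathbb E\,2^{\sum_{b'\le b}(G_{b'}-2)}\le3^{-b}$. Using $y\le2^y$ and summing over $b$ gives $\mathbb E\|Q(t)\|\le6B$. ∎

### A.6 Proof of Theorem 3

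**Mixed plans.** A *mode* is defined like a plan, except that its assignment need not cover $[N]$. Unassigned queues have target $0$.

A *mixed plan* consists of $N+1$ modes $(S^i,r^i)$ and frequencies $\varphi_i$. The frequencies are nonnegative multiples of $\eta/(N+1)$ that sum to $1$. We require $\bar r_n:=\sum_i\varphi_ir_n^i\ge2\eta$ for every $n$.

The arrival claims, tests and coordinates use $\bar r_n$ in place of $r_n$. Each mode has its own service tests, updated only in its own rounds. The coordinate $c_{n,k}$ is the largest value claimed for $(n,k)$ by any mode.

**Lemma 4.** Let $y\ge6\eta\mathbf 1$ be a convex combination of $N+1$ vectors $\mu_U(S^i)$. From it one can construct a mixed plan with $\bar r\ge y-4\eta\mathbf 1$ and $c_{n,k}\le U_{n,k}$ for all $n,k$.

*Proof.* Let $x=\mu_U(S^i)$. Remove from $S^i$ the queues with $x_n<3\eta$, and give the others the target $r_n^i=\eta\lfloor x_n/\eta\rfloor-\eta$. Each rate falls by at most $3\eta$.

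Each remaining nonempty menu has $p_k-\eta\ge1-x(S_k^i)>0$. The mode is therefore valid, and its claim for $(n,k)$ is at most $x_n/(1-x(S_k^i))=U_{n,k}$.

Finally, round the frequencies down and give the remainder to the first mode. This costs at most $\eta$ in each rate. ∎

**Running a mixed plan.** Tijdeman [15] gives an efficient rule for ordering the modes so that, in the first $t$ rounds, the number of uses of mode $i$ is within $1$ of $\varphi_it$. In any $b$ consecutive rounds, mode $i$ is then used at least $\varphi_ib-2$ times.

Keep credits $Y_n^i$, which are zero at the start of an episode, and proceed as follows in each round.

1. For every empty queue $n$, replace each $Y_n^i$ by $\min\{Y_n^i,0\}$.
2. If the round belongs to mode $i$, offer $n$ to its server in $S^i$ exactly when $Y_n^i>0$.
3. Add $r_n^i-D_n$ to $Y_n^i$.

Only nonempty queues are offered, and credits never fall below $-1$.

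Apply Lemma 3 with $\gamma=0$ to the rounds of each mode, reading the credits at the moment of the offer. Step 1 only lowers credits, so (5) holds. Summing over servers and modes gives, at all times,
$$\sum_{i,n}Y_n^i\le2(N+1)\ell m/\eta.$$

Fix $n$ and a time $t$ in an episode that began at $s$. Let $u\in[s,t]$ be the smallest time such that queue $n$ is nonempty in every round of $[u,t)$. Its credits are not reset in these rounds. With $Y_n^i(t)$ read before step 1, we get
$$D_n[u,t)\ge\bar r_n(t-u)-3(N+1)-\sum_iY_n^i(t).$$
Also $A_n[u,t)\le(\bar r_n-\eta)(t-u)+Z_n(t)$, and $Q_n(u)\le1$ if $u>s$. Therefore
$$Q_n(t)\le\big(Q_n(s)-\eta(t-s)\big)^++3N+4+Z_n(t)+\sum_iY_n^i(t).$$
Sum over $n$, using (6) and $2\eta N\le\sum_n\bar r_n\le m$. This proves (P1) with $H_j=9N\ell m/\eta$.

**Elimination.** Run Algorithm 1 on mixed plans. The logarithm of their number is $O(N^2\ln(2NK/\eta))$. Lemma 2 gives (P2) with $M_j=O(N^3K\ln(2NK/\eta))$.

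If $\eta\le\epsilon/16$, Carathéodory's theorem and Lemma 4 give a mixed plan $P^*$ with $\bar r-2\eta\mathbf 1\ge\lambda$ and $c_{n,k}(P^*)\le\beta_{n,k}$. If a service alarm of $P$ deletes $P^*$, the tested value is at most $c_{n,k}(P)\le c_{n,k}(P^*)$. The alarm is therefore false. Arrival alarms are handled as in Appendix A.4. This proves (P3), and Proposition 2 gives the upper bound.

**Converse.** If $\lambda\notin\mathcal C(\beta)$, some $g\ge0$ satisfies $g\cdot\lambda>\max_Sg\cdot\mu_\beta(S)$. Take $v(t)=\beta$ and arrival probabilities $\lambda$. Then $\mathbb E[g\cdot Q(t)]$ grows linearly under every policy. ∎

### A.7 Proof of Theorem 4

The planner must return a plan, or a mixed plan, with $c_{n,k}\le U_{n,k}$ and $\bar r_n-2\eta\ge a_n$. For an ordinary plan, $\bar r=r$. Property (P1) holds with $H_j=4\ell m/\eta$ in case (a), and with $H_j=9N\ell m/\eta$ in case (b).

Every tested service claim exceeds $\eta$. A pair $(n,k)$ can therefore raise at most $1+2\ln(1/\eta)/\eta$ alarms in a search. Each queue raises at most $1/\eta$ arrival alarms. Thus (P2) holds with $M_j=O(NK\ln(2NK/\eta)/\eta)$.

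An alarm that is not false proves that $\beta_{n,k}<U_{n,k}$, or that $\lambda_n>a_n$. Until the first false alarm, we therefore have
$$U_{n,k}\ge(1-\eta)\min\{\beta_{n,k},1/\eta\},\qquad a_n\le\lambda_n+\eta.\tag{10}$$

Under (10), an assignment that carries $x$ under $\beta$ also carries $x'=(1-2\eta)x$ under $U$. Indeed, $1-x'(S_k)\ge\max\{1-x(S_k),2\eta\}$, and so
$$\frac{x_n'}{1-x'(S_k)}\le(1-2\eta)\min\Big\{\beta_{n,k},\frac1{2\eta}\Big\}\le U_{n,k}.\tag{11}$$
For (P3), it remains to give planners that succeed whenever (10) holds and $\eta\le\epsilon/16$.

**Planner (a).** Set $r_n=a_n+2\eta$ and $z_n=r_n+\eta$. Call $(n,k)$ admissible if $3z_n\le\min\{U_{n,k},1\}$. Look for $y\ge0$, supported on admissible pairs, with
$$\sum_ky_{n,k}=1,\qquad\sum_ny_{n,k}\le L,\qquad\sum_nz_ny_{n,k}\le\tfrac13.$$
Give up if there is none. Under (10), $3z_n\le(1-2\eta)(3\lambda_n+\epsilon)$. By (11), the partition in the hypothesis is then a feasible solution.

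We round as in Shmoys and Tardos [13]. For each server, order the queues by decreasing $z_n$, and pour the masses $y_{n,k}$ in that order into at most $L$ unit slots. This gives a fractional bipartite matching that covers all queues. Its support contains an integral matching that also covers them.

The queue in a server's first slot has size at most $1/3$. The queue in each later slot has size at most the mean size in the preceding full slot. Hence $z(S_k)\le2/3$. For a nonempty menu, $p_k-\eta\ge1/3$. The result is thus a valid plan with $c_{n,k}\le3z_n\le U_{n,k}$.

**Planner (b).** We first check that a vector $x$ carried under $U$ lies in $\mathcal C(U)$, a form of the sales-based description of MNL choice [16]. Given $g\ge0$ and a menu $S$ of the carrying assignment, put $R=\sum_{n\in S}g_nx_n$ and $S'=\{n\in S:g_n>R\}$. Dropping the server index,
$$R\,(1-x(S))=\sum_{n\in S}(g_n-R)x_n\le(1-x(S))\sum_{n\in S'}(g_n-R)U_n.$$
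This rearranges to $R\le\sum_{n\in S'}g_n\mu(n\mid S',U)$. Summing over servers, no $g\ge0$ separates $x$ from $\mathcal C(U)$, which proves the assertion.

By (11), it follows that $(1-2\eta)\mathcal C(\beta)\subseteq\mathcal C(U)$. Let $\alpha=1-1/e$ and $b=(a+13\eta\mathbf 1)/\alpha$. Under (10) and $\eta\le\epsilon/16$, we get $b\in\mathcal C(U)$.

The planner gives up if some $b_n>1$. Otherwise it seeks one distribution $\pi_k$ over menus for each server, such that
$$\sum_k\pi_k(n\in S)\le1,\qquad\sum_k\mathbb E_{S\sim\pi_k}\,\mu(n\mid S,U_k)\ge b_n\quad\text{for all }n.\tag{12}$$
Here $\mu(n\mid S,\cdot)=0$ for $n\notin S$. The system is feasible when $b\in\mathcal C(U)$.

*Solving (12).* There are $2N$ constraints, with slacks in $[-K,K]$. Suppose that a routine maximizes any convex combination of the slacks to within $\eta/3$. Multiplicative weights [17] then uses $O(K^2\ln(2N)/\eta^2)$ calls to the routine. It either proves infeasibility, in which case we give up, or returns an average of the routine's outputs that violates each constraint by at most $\eta$.

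The routine separates over servers. For each server it must maximize
$$\sum_{n\in S}\big(g_n\mu(n\mid S,U)-f_n\big)$$
over $|S|\le L$, where $f,g\in[0,1]^N$. Let $\delta=\eta/(6K)$. For each power $V\ge1$ of $1+\delta$ up to $(1+\delta)(1+N/\eta)$, round the weights down to multiples of $\delta V/N$. Use the knapsack dynamic program to maximize
$$\Phi(S)=\sum_{n\in S}(g_nU_n/V-f_n),$$
subject to $|S|\le L$ and total rounded weight at most $V-1$.

Every feasible $S$ has $1+U(S)\le(1+\delta)V$, so its true value is at least $\Phi(S)-\delta$. For an optimal menu $S^\circ$, some $V$ lies between $1+U(S^\circ)$ and $(1+\delta)(1+U(S^\circ))$. For that $V$, the menu $S^\circ$ is feasible and $\Phi(S^\circ)$ is at least the optimum minus $\delta$. The best menu found is thus within $2\delta$ of optimal, and the total error is at most $\eta/3$.

*Rounding.* As in [14], draw the menus independently. Keep each queue only in a menu where its service rate is largest. Removing queues from a menu cannot lower the rates of those that stay.

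Fix $n$ and $y>0$. Let $\sigma\le1+\eta$ be the expected number of drawn menus that give $n$ a rate above $y$. At least one does so with probability at least $1-e^{-\sigma}\ge\alpha\sigma/(1+\eta)$. Integrating over $y$, the expected rate of $n$ is at least
$$\alpha(b_n-\eta)/(1+\eta)\ge a_n+11\eta.$$

Average the rate vectors of $\lceil\ln(2N)/\eta^2\rceil$ independent assignments. By Hoeffding's inequality, the average is at least $a+10\eta\mathbf 1$ with probability at least $1/2$. Repeat until this holds. Reduce the support to $N+1$ assignments by Carathéodory's procedure, and apply Lemma 4.

**Conclusion.** Proposition 2 gives both backlog bounds. Each planner call at level $j$ takes expected time $\mathrm{poly}(N,K,2^j)$. The calls made for round $t$ are at distinct levels no higher than $j(t)$. With $C_0$ large enough, (9) gives expected time $\mathrm{poly}(N,K,1/\epsilon)$ per round. ∎

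### A.8 Proof of Theorem 5

Put $\Delta=2N\epsilon$, and fix a hidden set $S^\circ$ of $L$ queues. In each round, server 1 independently draws weights $1+\xi_n$, where $\xi\in\{0,1\}^N$ has probability
$$2^{-N}\big(1-\rho\,(-1)^{\xi(S^\circ)}\big),\qquad\rho\in[0,1].$$
On every menu other than $S^\circ$, the offered coordinates of $\xi$ are independent and uniform.

Let $\pi$ be the idling probability on a full menu other than $S^\circ$. Smaller menus have larger idling probability. On $S^\circ$, the idling probability is
$$\pi-\rho\,2^{-L}\sum_{i=0}^L\binom Li\frac{(-1)^i}{1+L+i}=\pi-\rho\,2^{-L}\int_0^1y^L(1-y)^L\,dy.$$
The integral is at least $4^{-L}/(2L+1)$. We can therefore choose $\rho$ so that this probability equals $\pi-\Delta$. Since all weights lie in $[1,2]$, we have $\pi-\Delta\in[1/(2L+1),1/(L+1)]$.

Give the other servers a common constant weight in $[1,2]$ for which a full menu has idling probability $\pi-\Delta$. Let arrivals and choices be independent, with $\lambda_n=(1-\pi+\Delta)/L-\epsilon$. By symmetry, every partition with $S_1^*=S^\circ$ has expected slack exactly $\epsilon$.

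Let $\nu$ count the rounds up to $T$ in which server 1 is offered $S^\circ$. Expected arrivals per round equal $K(1-\pi+\Delta)-\Delta/2$. Expected departures are at most $K(1-\pi+\Delta)$, and this bound drops by $\Delta$ when server 1 is not offered $S^\circ$. Hence
$$\mathbb E\|Q(T+1)\|\ge\Delta\,(T/2-\mathbb E\nu).$$

Let $\mathbb P_0$ be the law of the observations when $\rho=0$ and everything else is unchanged. It does not depend on $S^\circ$. With $J=\binom NL\ge6$, choose $S^\circ$ so that $\mathbb E_0\nu\le T/J$.

The two laws differ only when server 1 is offered $S^\circ$. In that case, given an acceptance, the accepted queue is uniform under both. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\frac{\Delta^2\,\mathbb E_0\nu}{(\pi-\Delta)(1-\pi+\Delta)}\le\frac{4L\Delta^2T}J.$$
Take $T=\lfloor J/(72L\Delta^2)\rfloor\ge1$. By Pinsker's inequality, the total variation distance is at most $1/6$. Thus $\mathbb E\nu\le T/3$, and
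$$\mathbb E\|Q(T+1)\|\ge\frac{\Delta T}6\ge\frac{J}{1728\,NL\,\epsilon}.\qquad∎$$

### A.9 Proof of Theorem 6

We extract a solution from a short simulation of the policy, following the approach of [19].

We use the gap version of bounded three-dimensional matching [18]. An instance has $3q$ elements, each in at most three triples. For some constant $\zeta>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\zeta)q$ triples. The number $K$ of triples is at most $3q$, and we may assume $K\ge q$.

Put $c=\zeta/56$, $\omega=\lceil84/\zeta\rceil$ and $\epsilon=c/(\omega+3)$. Create one server for each triple, and two kinds of queues.

- Each element has a *light* queue. Its weight is $1/\omega$ at the triples containing the element, and $0$ elsewhere. Set $x_n=1/(\omega+3)$.
- There are $K-q$ *heavy* queues, with weight $\omega$ at every server. Set $x_n=\omega/(\omega+1)$.

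Let the arrival probabilities be $\lambda=(1-2c)x$. Suppose that a perfect matching exists. Offer each matched server its own triple, and each other server one heavy queue. This partition has service rates $x\ge(1+c)\lambda+\epsilon\mathbf 1$, as the theorem requires.

Give each light job the value $\omega$ and each heavy job the value $2$. A server offered $i$ of its own elements and $h$ heavy queues removes expected value
$$\frac{i+2h\omega}{1+i/\omega+h\omega}.$$
This is at most $2$ if $i\le2$. If $i=3$, then $h=0$ and it is at most $3$.

The servers that are offered their own triples in round $t$ form a matching. Call its size $\nu_t\le q$. The expected value removed in that round is at most $2K+\mathbb E\nu_t$. Since $2K+q\le7q$, the expected value arriving is at least
$$(2K+q)(1-2c-3/\omega)\ge2K+q-\zeta q/2.$$
Consequently,
$$\omega\,\mathbb E\|Q(T+1)\|\ge\sum_{t\le T}\big(q-\zeta q/2-\mathbb E\nu_t\big).$$

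If the backlog is polynomially bounded, then for a polynomial $T$ the average of $\mathbb E[q-\nu_t]$ is at most $3\zeta q/4$. By Markov's inequality, with probability at least $1/4$ some round has $\nu_t>(1-\zeta)q$. Stopping the simulation at a suitable polynomial time limit preserves a constant success probability.

On a negative instance, no such round can occur. The simulation is therefore an RP algorithm for an NP-hard problem, so $\mathrm{NP}=\mathrm{RP}$. ∎
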